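\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\PD}{\mathcal{P}_D}

\title{A short proof of primal convergence rates\\ in the projected dual gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected dual gradient method produces a minimizer of the Lagrangian at every iteration. For strongly convex problems with nonlinear inequality, linear equality, and set constraints, Lu and Johansson proved that the dual error is $O(1/k)$ and that these minimizers approach optimality and feasibility at the rate $O(1/\sqrt{k})$, with explicit local constants. We give a short proof of their theorem. It rests on one two-point inequality, obtained by evaluating the Lagrangian of one multiplier at the minimizer belonging to another. All five of their bounds follow, for every step-size they allow and with constants no larger than theirs. The proof needs neither differentiable constraints nor their assumption on negative multipliers. A few further lines improve the rates for objective error and infeasibility to $O(1/k)$.
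\end{abstract}

\noindent\textbf{Key words.} Lagrangian duality, projected gradient method, primal convergence, cocoercivity

\section{Introduction}

Dual methods replace a problem with difficult constraints by a sequence of Lagrangian minimizations, which are often cheap and can often be distributed. Their convergence theory naturally concerns the multipliers, whereas the user wants a primal point. One therefore asks how fast the Lagrangian minimizers themselves become optimal and feasible.

Lu and Johansson \cite[Theorem~4.3]{LJ} answered this question for the projected dual gradient method, allowing a nonsmooth strongly convex objective together with nonlinear inequality, linear equality, and set constraints. Their step-size condition and their bounds involve Lipschitz constants of the dual gradient on bounded sets of multipliers. The main obstacle is to keep the iterates in such a set. This calls for a cocoercivity inequality, and the textbook derivation of that inequality \cite[Theorem~2.1.5]{Nesterov04} evaluates the function at points that need not be dual feasible. They therefore extend the dual function to negative multipliers, under an additional assumption, and redo their sensitivity analysis on the larger domain. A separate argument on another enlarged set converts dual errors into primal errors.

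In this paper, the required inequality is read off from the primal problem. The gap between the dual function and its linearization is the suboptimality of one Lagrangian minimizer in another Lagrangian. By strong convexity, this gap controls the squared distance between the two minimizers, and hence the squared difference of their constraint values. The local constant of \cite{LJ} appears when two elementary bounds on that difference are multiplied. The resulting inequality gives the differentiability of the dual function, the boundedness of the iterates, the ascent at each step, and the primal error bounds. Beyond the existence of optimal solutions and strong duality, which are also taken as known in \cite{LJ}, we use only the basic properties of projections.

Section~\ref{sec:prob} sets up the problem and attributes the ingredients of the proof. Section~\ref{sec:err} states the two-point inequality and the primal error bounds. Section~\ref{sec:conv} gives the convergence rates and recovers the theorem of Lu and Johansson in its original form. Conclusions follow in Section~\ref{sec:concl}, and Section~\ref{sec:app} is an appendix containing all proofs.

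\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $u^{(i)}$ for the $i$th component of $u$, and $\sigma_{\max}(A)$ for the spectral norm of $A$. The norm of an empty matrix and the supremum of an empty set of norms are zero. The projection $\PD$ onto a nonempty closed convex set $D$ is nonexpansive, and a point $v\in D$ equals $\PD[y]$ if and only if
\begin{equation}
(y-v)^T(w-v)\le0,\quad\forall w\in D.\label{eq:proj}
\end{equation}

\section{Problem formulation}\label{sec:prob}

Given a closed convex set $X\subseteq\R^n$, functions $f,g^{(1)},\ldots,g^{(m)}:\R^n\to\R$, a matrix $A\in\R^{p\times n}$, and a vector $b\in\R^p$, the problem is
\begin{equation}
\begin{array}{ll}
\underset{x\in X}{\text{minimize}} & f(x)\\
\text{subject to} & g^{(i)}(x)\le0,\quad i=1,\ldots,m,\\
& Ax+b=0.
\end{array}\label{eq:primal}
\end{equation}
Our only hypothesis is Assumption~1 of \cite{LJ}:

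\begin{assumption}\label{asm}
The data of \eqref{eq:primal} have the following properties.
\begin{itemize}
\item[(a)] For some $\theta>0$, we have $f(y)\ge f(x)+q^T(y-x)+\frac{\theta}{2}\|y-x\|^2$ whenever $x,y\in X$ and $q\in\partial f(x)$.
\item[(b)] On $X$, each $g^{(i)}$ is convex and Lipschitz with constant $L_i>0$.
\item[(c)] Some point in the relative interior of $X$ is feasible and satisfies all $m$ inequalities strictly.
\item[(d)] $m+p\ge1$, and $A\ne0$ if $p\ge1$.
\end{itemize}
\end{assumption}

As in \cite{LJ}, the subdifferentials at points of $X$ are understood to be nonempty, and to consist of the gradient where there is one. The only property of $q\in\partial g^{(i)}(x)$ that we use is $g^{(i)}(y)\ge g^{(i)}(x)+q^T(y-x)$ for $y\in X$.

Collect the constraints in the map $c(x)=(g^{(1)}(x),\ldots,g^{(m)}(x),Ax+b)\in\R^{m+p}$, and let
\[
K=(-\infty,0]^m\times\{0\}^p,\qquad D=[0,\infty)^m\times\R^p.
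\]
Then $x\in X$ is feasible exactly when $c(x)\in K$, and $u^Ty\le0$ for all $u\in D$ and $y\in K$. Infeasibility is measured by
\[
\Delta(x)=\operatorname{dist}(c(x),K)=\Bigl(\|Ax+b\|^2+\sum_{i=1}^m\max\{0,g^{(i)}(x)\}^2\Bigr)^{1/2}.
\]

The Lagrangian is $\Lag(x,u)=f(x)+u^Tc(x)$. By (a), $f-\frac{\theta}{2}\|\cdot\|^2$ agrees on $X$ with a supremum of affine functions. Thus, for each $u\in D$, the function $\Lag(\cdot,u)$ is lower semicontinuous and $\theta$-strongly convex on $X$, and it has a unique minimizer $\bar x(u)$ there. For the same reason, \eqref{eq:primal} has a unique solution $x^\star$, with value $f^\star$. Put
\[
d(u)=\Lag(\bar x(u),u),\qquad h(u)=c(\bar x(u)),\qquad u\in D.
\]
We shall see that $h$ is the gradient of the dual function $d$.

Under the Slater condition (c), the strong duality theorem \cite[Prop.~5.3.2]{Bertsekas} states that $d$ attains its supremum $d^\star$ over $D$ and that $d^\star=f^\star$. Throughout, $u^\star$ is an arbitrary fixed maximizer. Equality must hold in
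\[
f^\star=d(u^\star)\le\Lag(x^\star,u^\star)=f^\star+c(x^\star)^Tu^\star\le f^\star,
\]
so $x^\star$ minimizes $\Lag(\cdot,u^\star)$ over $X$ and $c(x^\star)^Tu^\star=0$. Consequently,
\begin{equation}
\bar x(u^\star)=x^\star\qquad\text{and}\qquad h(u^\star)^T(w-u^\star)\le0,\quad\forall w\in D.\label{eq:opt}
\end{equation}

\subsection{Relation to earlier work}

Several of our ingredients are known for global constants. Adding two optimality inequalities for the Lagrangian, in order to show that the multipliers do not move away from $u^\star$, is the classical analysis of Uzawa's method; see \cite[Ch.~VII]{ET} and \cite[Sec.~9.4]{Ciarlet}. The closest precedent for Lemma~\ref{lem:key} is due to Yu and Neely \cite[Lemma~7]{YN}. For Lipschitz convex inequality constraints, they add two quadratic growth inequalities and conclude that the dual gradient is Lipschitz on the whole orthant. Their primal rates concern running averages.

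The proof of Theorem~\ref{thm:err} follows the argument of Necoara and Patrascu \cite[Lemmas~2.2 and~2.3]{NP} for affine conic constraints. The distance bound in it also appears in \cite{BNOT,LJ}, and Necoara, Patrascu, and Nedi\'c \cite{NPN} give related bounds for smooth constraints with bounded Jacobian. The recursion for the dual error is that of Levitin and Polyak \cite{LP}. It is cited in \cite{LJ} and derived in full here.

The rates in \cite{YN,NP,NPN} are stated for step-sizes no larger than the reciprocal of a global Lipschitz constant. They do not contain the theorem of \cite{LJ}, where the step-size can approach twice the reciprocal of a local constant. That constant can be much smaller than the global one when the constraints are steep only far from the relevant minimizers.

One could shorten the proof in \cite{LJ} by invoking the Baillon--Haddad theorem on open convex sets, due to P\'erez-Aros and Vilches \cite{PV} and reproved by Wachsmuth and Wachsmuth \cite{WW}. That route must still establish the differentiability of $d$ and the local Lipschitz estimate before it applies the theorem. Moreover, the inequality between the outer terms of \eqref{eq:key} below does not follow from concavity and a Lipschitz gradient on an open convex set, as Drori \cite{Drori} showed.

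Our contribution is to prove this stronger inequality first, with the local constant and on an arbitrary set of multipliers, and to deduce the rest from it. This dispenses with Danskin's theorem, subdifferential calculus, the sensitivity estimates for $\bar x(\cdot)$, integration of the dual gradient, every form of the Baillon--Haddad theorem, and both enlarged sets of \cite{LJ}.

\section{Primal errors from a two-point inequality}\label{sec:err}

We begin with the constants of \cite{LJ}. For $u\in D$ and nonempty $S\subseteq D$, let
\begin{gather*}
\gamma(u)=\frac{\sqrt{m+1}}{\theta}\max\Bigl\{\sigma_{\max}(A),\ \sup\bigl\{\|q\|:q\in\partial g^{(i)}(\bar x(u)),\ 1\le i\le m\bigr\}\Bigr\},\\
M=\Bigl(\sigma_{\max}^2(A)+\sum_{i=1}^mL_i^2\Bigr)^{1/2},\qquad L(S)=M\sup_{u\in S}\gamma(u).
\end{gather*}
At no extra cost, we can work with the constant
\[
\ell(S)=\min\{L(S),\,M^2/\theta\},
\]
which is always finite and never exceeds $L(S)$.

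\begin{lemma}\label{lem:key}
Suppose Assumption~\ref{asm} holds. Let $S\subseteq D$, and let $L\in(0,\infty)$ satisfy $L\ge\ell(S)$. For all $u,v\in S$,
\begin{equation}
\frac{1}{2L}\|h(u)-h(v)\|^2\le\frac{\theta}{2}\|\bar x(u)-\bar x(v)\|^2\le d(u)+h(u)^T(v-u)-d(v).\label{eq:key}
\end{equation}
In particular,
\begin{gather}
\frac1L\|h(u)-h(v)\|^2\le(h(u)-h(v))^T(v-u),\label{eq:coco}\\
0\le d(u)+h(u)^T(v-u)-d(v)\le\frac L2\|v-u\|^2.\label{eq:quad}
\end{gather}
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:key}.
\end{proof}

Take $S=D$ and $L=M^2/\theta$. Then \eqref{eq:quad} shows that $d$, as a function on $D$, is differentiable with $\nabla d=h$. Also, \eqref{eq:coco} and the Cauchy--Schwarz inequality show that $\nabla d$ is Lipschitz on $D$, and so bounded on bounded sets.

Placing one of the two points at $u^\star$ gives the primal error bounds:

\begin{theorem}\label{thm:err}
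In the setting of Lemma~\ref{lem:key}, suppose $u,u^\star\in S$ and write $e=d^\star-d(u)$. Then
\begin{gather}
\|\bar x(u)-x^\star\|\le\sqrt{2e/\theta},\qquad\Delta(\bar x(u))\le\sqrt{2Le},\label{eq:err1}\\
-\|u^\star\|\sqrt{2Le}\le f(\bar x(u))-f^\star\le\|u\|\sqrt{2Le}.\label{eq:err2}
\end{gather}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:err}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:err} does not depend on how $u$ was computed. With $S=D$, it turns any dual estimate $d^\star-d(u_k)\le C/(k+1)^2$ into primal estimates with the factor $1/(k+1)$. When $L(D)<\infty$, the choice $L=L(D)$ and the inequality $\|u\|\le\sqrt{m+p}\,\|u\|_\infty$ give the primal bounds for the $1$-memory fast gradient method in \cite[Sec.~4.2]{LJ} from the dual estimate quoted there.
\end{remark}

\section{Convergence of the dual and primal iterates}\label{sec:conv}

\subsection{Rates for the projected dual gradient method}

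Starting from $u_0\in D$, the method computes
\begin{equation}
u_{k+1}=\PD[u_k+\alpha\nabla d(u_k)],\quad k\ge0.\label{eq:method}
\end{equation}
Define
\begin{gather*}
r=\|u_0-u^\star\|,\qquad D_0=\{u\in D:\|u-u^\star\|\le r\},\\
R_0=d^\star-d(u_0),\qquad\rho=\Bigl(\sup_{u\in D_0}\|\nabla d(u)\|+\frac r\alpha\Bigr)^2.
\end{gather*}
If $u_0$ is optimal, the sequence is constant by \eqref{eq:proj} and \eqref{eq:opt}. As in \cite{LJ}, we therefore take $R_0>0$, so that $0<\rho<\infty$ for every $\alpha>0$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm} holds. Let $L\in(0,\infty)$ satisfy $L\ge\ell(D_0)$, let $0<\alpha<2/L$, and set
\[
\delta=\frac1\alpha-\frac L2,\qquad E_k=\frac{R_0}{1+kR_0\delta\rho^{-1}}.
\]
For every $k\ge0$, the iterate $u_k$ of \eqref{eq:method} lies in $D_0$ and satisfies
\begin{gather}
d^\star-d(u_k)\le E_k,\label{eq:dualrate}\\
\|\bar x(u_k)-x^\star\|\le\sqrt{2E_k/\theta},\qquad\Delta(\bar x(u_k))\le\sqrt{2LE_k},\label{eq:rate1}\\
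-\|u^\star\|\sqrt{2LE_k}\le f(\bar x(u_k))-f^\star\le(\|u^\star\|+r)\sqrt{2LE_k}.\label{eq:rate2}
\end{gather}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

We now compare this with the original statement. Lu and Johansson assume in addition that each $g^{(i)}$ is differentiable on $X$, and that $\Lag(\cdot,\tilde u)$ is strongly convex on $X$ for some $\tilde u$ whose first $m$ components are negative. They extend $\gamma$ and $L(\cdot)$ beyond $D$, and they introduce a number $\eta(D_0)\ge0$ and two sets $\Phi(D_0)$ and $\Psi(D_0)$ \cite[(3.10), (4.3), (4.4)]{LJ}. These sets are the convex hulls of the points
\[
\PD[u+\beta\nabla d(u)]\qquad\text{and}\qquad u+\beta(\nabla d(u)-\nabla d(v)),
\]
respectively, where $u,v\in D_0$ and $\beta$ ranges over certain intervals containing $0$. Taking $\beta=0$ shows that both sets contain $D_0$. Hence \cite[Theorem~4.3]{LJ} is the case
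\[
L_\Phi=L(\Phi(D_0)),\qquad L_\Psi=L(\Psi(D_0)),\qquad\eta=\eta(D_0)
\]
of the following corollary.

\begin{corollary}\label{cor:LJ}
Suppose Assumption~\ref{asm} holds. Let $L_\Phi,L_\Psi\in(0,\infty)$ both be at least $L(D_0)$, let $\eta\ge0$, and let
\begin{equation}
0<\alpha<\begin{cases}
\dfrac{2}{L_\Psi},&\text{if }L_\Psi>\eta,\\[2ex]
4\Bigl(\dfrac1\eta-\dfrac{L_\Psi}{2\eta^2}\Bigr),&\text{otherwise.}
\end{cases}\label{eq:LJstep}
\end{equation}
Then $\delta'=1/\alpha-L_\Psi/2$ is positive. With $E_k'=R_0/(1+kR_0\delta'\rho^{-1})$, the iterates \eqref{eq:method} satisfy, for every $k\ge0$,
\begin{align*}
d^\star-d(u_k)&\le E_k',\\
\|\bar x(u_k)-x^\star\|&\le\sqrt{2E_k'/\theta},\\
f(\bar x(u_k))-f^\star&\le(\|u^\star\|+r)\sqrt{2(m+p)L_\Phi E_k'}+E_k',\\
f(\bar x(u_k))-f^\star&\ge-\|u^\star\|\sqrt{2L_\Phi E_k'},\\
\Delta(\bar x(u_k))&\le\sqrt{2L_\Phi E_k'}.
\end{align*}
\end{corollary}

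\begin{proof}
Given in Appendix~\ref{app:LJ}.
\end{proof}

Theorem~\ref{thm:main} also yields step-sizes that can be computed from the problem data.

\begin{example}
The choice $L=M^2/\theta$ is always permitted, so any $\alpha\in(0,2\theta/M^2)$ works from any starting point. Unlike the rules in \cite[Examples~1 and~2]{LJ}, this one involves neither the diameter of $X$ nor that of $D_0$.
\end{example}

\begin{example}
Let $c(x)=\tilde Ax+\tilde b$ with $\tilde A\ne0$. The first inequality of \eqref{eq:key} then holds on $D$ with $L=\sigma_{\max}^2(\tilde A)/\theta$. The proofs use the hypothesis $L\ge\ell(S)$ only through that inequality, so Theorem~\ref{thm:main} holds with this $L$ as well. This gives the classical range $0<\alpha<2\theta/\sigma_{\max}^2(\tilde A)$.
\end{example}

\subsection{Faster rates for objective error and infeasibility}

The next result is a by-product and is not needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:LJ}. It bounds the primal errors by the length of the dual step. Necoara and Patrascu use monotonicity of that length, and its relation to infeasibility, for affine constraints \cite[Lemmas~2.4 and~2.5]{NP}, and they obtain improved last-iterate rates for linearly constrained problems \cite[Sec.~6]{NP}. Summing over the later iterations to bound the step is a standard device; see \cite{Nesterov12}.

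\begin{proposition}\label{pro:fast}
In the setting of Theorem~\ref{thm:main}, for every $k\ge1$,
\[
\Delta(\bar x(u_k))\le\frac{2\sqrt\rho}{\alpha\delta k},\qquad
|f(\bar x(u_k))-f^\star|\le\Bigl(\sqrt\rho+\frac{\|u^\star\|}{\alpha}\Bigr)\frac{2\sqrt\rho}{\delta k}.
\]
\end{proposition}

\begin{proof}
Given in Appendix~\ref{app:fast}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The dual and primal rates of Lu and Johansson follow from the two-point inequality \eqref{eq:key} and the projection inequality \eqref{eq:proj}. Since \eqref{eq:key} involves only the two multipliers being compared, the rates can be proved without leaving $D_0$. This is why the enlarged sets, the second branch of the step-size rule, and the additional assumption on the constraints can all be dropped.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $x=\bar x(u)$, $y=\bar x(v)$, and $z=h(u)-h(v)=c(x)-c(y)$.

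If $g^{(i)}(x)\ge g^{(i)}(y)$, then any $q\in\partial g^{(i)}(x)$ gives $|g^{(i)}(x)-g^{(i)}(y)|\le q^T(x-y)\le\|q\|\,\|x-y\|$. Otherwise, the same bound holds with a subgradient at $y$. Also, $\|A(x-y)\|\le\sigma_{\max}(A)\|x-y\|$. Summing the squares of these $m+1$ bounds gives the first estimate below, and Assumption~\ref{asm}(b) gives the second:
\[
\|z\|\le\theta\max\{\gamma(u),\gamma(v)\}\|x-y\|,\qquad\|z\|\le M\|x-y\|.
\]
Multiply the two estimates if $\ell(S)=L(S)$, and square the second otherwise. In both cases $\|z\|^2\le\theta\ell(S)\|x-y\|^2$, which proves the first inequality of \eqref{eq:key}.

For $t\in(0,1)$, strong convexity and $\Lag(y,v)=d(v)$ give
\[
d(v)\le\Lag(tx+(1-t)y,v)\le t\Lag(x,v)+(1-t)d(v)-\frac\theta2t(1-t)\|x-y\|^2.
\]
Subtract $d(v)$, divide by $t$, and let $t\to0$ to get $\frac\theta2\|x-y\|^2\le\Lag(x,v)-d(v)$. This is the second inequality of \eqref{eq:key}, because $\Lag(x,v)=d(u)+h(u)^T(v-u)$.

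Adding \eqref{eq:key} to its copy with $u$ and $v$ exchanged gives \eqref{eq:coco}. The lower bound in \eqref{eq:quad} is contained in \eqref{eq:key}, and the exchanged copy gives the upper bound:
\[
d(u)+h(u)^T(v-u)-d(v)\le z^T(v-u)-\frac1{2L}\|z\|^2\le\frac L2\|v-u\|^2.
\]

\subsection{Proof of Theorem~\ref{thm:err}}\label{app:err}

Let $z=c(\bar x(u))-c(x^\star)$. Applying \eqref{eq:key} to the pair $(u^\star,u)$ and using \eqref{eq:opt}, we get
\[
\frac1{2L}\|z\|^2\le\frac\theta2\|\bar x(u)-x^\star\|^2\le e.
\]
Since $c(x^\star)\in K$, we have $\Delta(\bar x(u))\le\|z\|$, and \eqref{eq:err1} follows. The inequalities $\Lag(x^\star,u^\star)\le\Lag(\bar x(u),u^\star)$ and $\Lag(\bar x(u),u)\le\Lag(x^\star,u)$ rearrange to
\[
-z^Tu^\star\le f(\bar x(u))-f^\star\le-z^Tu.
\]
Together with $\|z\|\le\sqrt{2Le}$, this gives \eqref{eq:err2}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

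We use Lemma~\ref{lem:key} with $S=D_0$. Let $T(u)=\PD[u+\alpha h(u)]$. For $u,v\in D_0$, nonexpansiveness of $\PD$ and \eqref{eq:coco} give
\begin{equation}
\begin{aligned}
\|T(u)-T(v)\|^2&\le\|u-v+\alpha(h(u)-h(v))\|^2\\
&\le\|u-v\|^2-\alpha\Bigl(\frac2L-\alpha\Bigr)\|h(u)-h(v)\|^2\le\|u-v\|^2.
\end{aligned}\label{eq:nonexp}
\end{equation}
By \eqref{eq:proj} and \eqref{eq:opt}, $T(u^\star)=u^\star$. Taking $v=u^\star$ shows that $T$ maps $D_0$ into itself, so $u_k\in D_0$ for all $k$.

Write $e_k=d^\star-d(u_k)$ and $s_k=u_{k+1}-u_k$. By \eqref{eq:proj},
\[
h(u_k)^T(w-u_{k+1})\le\frac1\alpha s_k^T(w-u_{k+1}),\quad\forall w\in D.
\]
Combine the case $w=u_k$ with the upper bound in \eqref{eq:quad}, and the case $w=u^\star$ with the lower bound:
\begin{gather}
e_k-e_{k+1}\ge h(u_k)^Ts_k-\frac L2\|s_k\|^2\ge\delta\|s_k\|^2,\label{eq:ascent}\\
e_k\le h(u_k)^T(u^\star-u_k)\le h(u_k)^Ts_k+\frac1\alpha s_k^T(u^\star-u_{k+1})\le\sqrt\rho\,\|s_k\|.\label{eq:gap}
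\end{gather}
If $e_k=0$, then \eqref{eq:dualrate} is trivial. Otherwise $e_0\ge\cdots\ge e_k>0$, and \eqref{eq:ascent} and \eqref{eq:gap} give
\[
\frac1{e_{j+1}}-\frac1{e_j}\ge\frac{e_j-e_{j+1}}{e_j^2}\ge\frac\delta\rho,\quad0\le j<k.
\]
Summing yields $1/e_k\ge1/R_0+k\delta/\rho=1/E_k$, which is \eqref{eq:dualrate}. Theorem~\ref{thm:err} and $\|u_k\|\le\|u^\star\|+r$ now give \eqref{eq:rate1} and \eqref{eq:rate2}.

\subsection{Proof of Corollary~\ref{cor:LJ}}\label{app:LJ}

Both branches of \eqref{eq:LJstep} imply $\alpha<2/L_\Psi$, since for $\eta>0$,
\[
4\Bigl(\frac1\eta-\frac{L_\Psi}{2\eta^2}\Bigr)=\frac2{L_\Psi}-\frac2{L_\Psi}\Bigl(1-\frac{L_\Psi}{\eta}\Bigr)^2.
\]
Hence Theorem~\ref{thm:main} applies with $L=\min\{L_\Phi,L_\Psi\}\ge\ell(D_0)$. For this choice, $\delta\ge\delta'>0$ and so $E_k\le E_k'$. As $L\le L_\Phi$ and $m+p\ge1$, the five bounds follow from \eqref{eq:dualrate}--\eqref{eq:rate2}.

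\subsection{Proof of Proposition~\ref{pro:fast}}\label{app:fast}

Keep the notation of Appendix~\ref{app:main}. By \eqref{eq:nonexp}, $\|s_k\|$ is nonincreasing in $k$. With $j=\lceil k/2\rceil$, inequalities \eqref{eq:ascent} and \eqref{eq:dualrate} give
\[
\frac k2\,\delta\|s_k\|^2\le\sum_{i=j}^k\delta\|s_i\|^2\le e_j\le\frac{\rho}{\delta j}\le\frac{2\rho}{\delta k},
\qquad\text{so}\qquad\|s_k\|\le\frac{2\sqrt\rho}{\delta k}.
\]
Let $y=h(u_k)-s_k/\alpha$. The vector $\alpha y$ is $u_k+\alpha h(u_k)$ minus its projection $u_{k+1}$. Since $\PD$ replaces the negative entries among the first $m$ by zero and changes nothing else, $y\in K$ and $y^Tu_{k+1}=0$. Thus $\Delta(\bar x(u_k))\le\|s_k\|/\alpha$. Moreover, $\Lag(\bar x(u_k),u_k)\le f^\star\le\Lag(\bar x(u_k),u^\star)$ and $y^Tu^\star\le0$, so
\begin{align*}
f(\bar x(u_k))-f^\star&\ge-h(u_k)^Tu^\star\ge-\frac1\alpha s_k^Tu^\star\ge-\frac{\|u^\star\|}{\alpha}\|s_k\|,\\
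f(\bar x(u_k))-f^\star&\le-h(u_k)^Tu_k=h(u_k)^Ts_k-\frac1\alpha s_k^Tu_{k+1}\le\Bigl(\sqrt\rho+\frac{\|u^\star\|}{\alpha}\Bigr)\|s_k\|.
\end{align*}
Inserting the bound on $\|s_k\|$ finishes the proof.

\end{document}
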